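# Two Hedge Learners in Hide-and-Seek: The Worst-Case Capture Rate Is Doubly Exponentially Small

Claude

*Autonomous unpublished manuscript*

***Abstract*—In repeated hide-and-seek on $m$ locations with unit rewards, two no-regret learners produce a long-run capture rate of $1/m$. We determine how much of this guarantee survives when the pursuer values locations unequally and the evader still counts only escapes. The unique correlated equilibrium continues to have capture rate $1/m$. When both sides run Hedge with full feedback, however, the worst case over rewards and initial weights is $2^{-2^{\Theta(m)}}$. For all fixed positive rewards, the long-run rate is at least $3^{-2^m}$. For every large $m$, we construct rewards for which it is at most $2^{-2^{m/4}}$. This happens with probability tending to one for horizon-tuned Hedge on an open set of initial weights, and with positive probability for anytime Hedge with equal initial weights. No reward-independent guarantee exists for arbitrary no-regret learners or against an informed evader.**

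***Index Terms*—pursuit and evasion, Hedge, fictitious play, general-sum games, lower bounds**

## I. Introduction

Repeated hide-and-seek models a jammer chasing a radio across channels, or a sensor looking for a target. Wang and Liu [1] studied the version in which the players learn, using Hedge [2] as their main model. With unit rewards, they showed that two no-regret learners meet in a fraction $1/m$ of the steps, and that knowing the opponent's algorithm brings no long-run gain. They also treated location-dependent rewards common to both sides. Their closing framework [1, Sec. VII-A] gives each side its own reward function, but they do not analyze pursuit and evasion at that generality.

We study the simplest such case. The evader is unchanged, while a capture at location $k$ is worth $h_k>0$ to the pursuer. In equilibrium the pursuer still searches uniformly, so the capture rate remains $1/m$. We ask how far learning can depart from this value.

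Related work on general-sum learning is of two kinds. The first concerns convergence. Fictitious play can cycle [3], [4], and so can multiplicative weights [5]. In potential games, there are exponential and doubly exponential lower bounds on convergence time [6], [7]. The second kind compares long-run payoffs with equilibrium payoffs. Kleinberg et al. [8] give a three-player game in which cycling yields arbitrarily better welfare than equilibrium. Closest to our question, Ostrovski and van Strien [9] show that fictitious play often outperforms equilibrium in two-player games. In our game, their comparison says that the capture rate is at most $1/m$. We know of no earlier result that shows how small it can be, or that bounds it away from zero independently of the rewards.

Our contributions are as follows.

- For all positive rewards, two Hedge learners have long-run capture rate at least $3^{-2^m}$ (Theorem 1).
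- For all large $m$, some rewards bring the rate down to at most $2^{-2^{m/4}}$. This holds with high probability for suitable initial weights, and with positive probability for anytime Hedge with equal weights (Theorem 2). The construction makes the learners run a binary counter forever.
- The first guarantee does not follow from the no-regret property. Also, on just three locations, knowing the pursuer's algorithm can reduce the evader's capture rate by an arbitrarily large factor (Section V).

The passage from Hedge to continuous fictitious play follows known ideas [10], [11]. So does the identification of realized payoff with the best payoff in hindsight [9], [12]. Cycles of geometrically growing length go back to Shapley [3].

Section II gives the model. Sections III and IV prove the two bounds, Section V considers other kinds of players, and Section VI concludes. The proofs of three approximation lemmas are in the appendix.

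## II. System Model and Problem Formulation

### A. System model

The locations are $\mathcal C=\{1,\dots,m\}$, with $m\ge2$. At step $t$ the evader picks $\pi(t)$ and the pursuer simultaneously picks $\xi(t)$. Each then observes the other's choice. If $\pi(t)=\xi(t)=k$, the pursuer earns $h_k$ and the evader earns $0$. Otherwise they earn $0$ and $1$, respectively. Let $N(T)$ be the number of captures in $T$ steps.

The state $z=(G,S)\in\mathbb R^{2m}$ consists of the pursuer's *scores* and the search *counts*:
$$G_k(t)=G_k(t-1)+h_k\mathbb I(\pi(t)=k),\qquad S_k(t)=S_k(t-1)+\mathbb I(\xi(t)=k).$$
We write
$$g=\max_kG_k,\qquad s=\min_kS_k,\qquad c_k=1/h_k,\qquad c(A)=\sum_{k\in A}c_k .$$
We call $c_k$ the *inertia* of $k$. It is the number of visits needed to raise $G_k$ by one.

### B. Formulation: two Hedge learners

Given the past, the pursuer and the evader sample independently from
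$$\alpha_k(t)\propto e^{\eta_tG_k(t-1)}\qquad\text{and}\qquad \tau_k(t)\propto e^{-\eta_tS_k(t-1)},$$
respectively. Let $\eta(t)=\ln(1+\sqrt{2\ln m/t})$. We consider two versions.

- **(F) Fixed horizon.** As in [1], $\eta_t=\eta(T)$ for all $t$. The initial weights $w_k,w_k'>0$ do not depend on $T$. Thus $G_k(0)=(\ln w_k)/\eta(T)$ and $S_k(0)=-(\ln w'_k)/\eta(T)$. When convenient, we let the process continue beyond $T$.
- **(A) Anytime.** Here $\eta_t=\eta(t)$, and the initial weights are equal, so $z(0)=0$.

All limits are taken as $T\to\infty$ with $m$ and $h$ fixed.

**Lemma 1:** $(N(T)-s(T))/T\to0$, in probability under (F) and almost surely under (A).

### C. Leader paths

On a large scale, each learner uses only the locations that are best in hindsight. A *leader path* is a continuous, coordinatewise nondecreasing function $z(x)=(G(x),S(x))$ such that:

- **(L1)** $\sum_kc_kG_k(x)-x$ and $\sum_kS_k(x)-x$ are constant.
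- **(L2)** $S_k$ is constant on every interval on which $G_k<g$.
- **(L3)** $G_k$ is constant on every interval on which $S_k>s$.

This is continuous fictitious play with arbitrary behavior at ties.

Let $M(t)\in\mathbb R^{2m}$ be the martingale with coordinates $\sum_{u\le t}(\mathbb I(\pi(u)=k)-\tau_k(u))$ and $\sum_{u\le t}(\mathbb I(\xi(u)=k)-\alpha_k(u))$. We use the maximum norm, and interpolate $z(t)$ linearly between steps.

**Lemma 2:** Fix $B>0$. Take a sequence of realizations, with arbitrary initial states, together with integer times $t_\nu$ and scales $\lambda_\nu\to\infty$. Suppose that $z(t_\nu)/\lambda_\nu$ is bounded and that, over the steps $t_\nu<t\le t_\nu+B\lambda_\nu+1$,
$$\lambda_\nu\min_t\eta_t\to\infty,\qquad \max_t\|M(t)-M(t_\nu)\|/\lambda_\nu\to0 .$$
Then a subsequence of the functions $x\mapsto z(t_\nu+\lambda_\nu x)/\lambda_\nu$ converges uniformly on $[0,B]$ to a leader path.

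## III. A Capture Guarantee for All Rewards

The pursuer's regret bound controls its total reward, which could come from very few captures at valuable locations. To obtain a guarantee independent of $h$, we show that no score can fall too far behind the leader. Define
$$F_0=1,\qquad F_r=(r+1)F_{r-1}^2 .$$
Since $(r+1)(r+3)\le(r+2)^2$, induction gives $F_r\le3^{2^r}/(r+3)$.

**Lemma 3:** Consider a leader path with $z(0)=0$. Let $0\le r\le m-1$ and $v\ge0$. If at most $r$ locations have $G_k(x)>v$, then $g(x)\le F_rv$.

*Proof:* We use induction on $r$, the case $r=0$ being immediate. Assume $g(x)>v$. Let $A$ be a set of exactly $r$ locations that contains all those with $G_k(x)>v$.

Let $x_1$ be the last time in $[0,x]$ at which $g\le v$. By (L2), only counts in $A$ grow during $[x_1,x]$.

Let $x_0$ be the last time in $[0,x_1]$ at which some location $i\notin A$ minimizes $S$. It exists because $A\ne\mathcal C$ and $S(0)=0$. By (L3), only scores in $A$ grow during $[x_0,x_1]$. They remain in $[0,v]$, so (L1) gives $x_1-x_0\le c(A)v$. Hence
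$$s(x)\le S_i(x)=S_i(x_1)\le s(x_0)+c(A)v\le s(x_1)+c(A)v. \tag{1}$$

Let $x_2$ be the infimum of the times in $[x_1,x]$ at which some count in $A$ exceeds $s(x)$. Put $x_2=x$ if there is no such time. By (1), each count in $A$ grows by at most $c(A)v$ during $[x_1,x_2]$. Thus $x_2-x_1\le r\,c(A)v$, and
$$\sum_{k\in A}c_kG_k(x_2)\le c(A)v+(x_2-x_1)\le(r+1)c(A)v .$$
Some $k\in A$ therefore has $G_k(x_2)\le(r+1)v$. So at most $r-1$ scores exceed $(r+1)v$ at time $x_2$, and the induction hypothesis gives
$$g(x_2)\le v':=(r+1)F_{r-1}v .$$

If $x_2=x$, we are done. Otherwise some $k\in A$ has $S_k>s(x)$ throughout $(x_2,x]$. By (L3), $G_k(x)=G_k(x_2)\le v'$. So at most $r-1$ scores exceed $v'$ at time $x$. A second use of the induction hypothesis gives $g(x)\le F_{r-1}v'=F_rv$. ∎

**Theorem 1:** Let $m\ge2$, and let the rewards $h_k$ be any positive numbers. Under (F), with any initial weights,
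$$\Pr\big(N(T)/T\ge3^{-2^m}\big)\to1 .$$
Under (A), $\liminf_T N(T)/T\ge3^{-2^m}$ almost surely.

*Proof:* First consider a leader path on $[0,1]$ with $z(0)=0$, and put $F=F_{m-1}$. Lemma 3 gives $g\le F\min_kG_k$ at all times.

Let $y$ be the infimum of the times at which some count exceeds $s(1)$, with $y=1$ if there is none. Then $y=\sum_kS_k(y)\le m\,s(1)$. By (L3), some location $i$ has $G_i(1)=G_i(y)$. Therefore
$$1\le c(\mathcal C)g(1)\le c(\mathcal C)F\,G_i(y)\le c(\mathcal C)F^2\min_kG_k(y)\le F^2y .$$
It follows that
$$s(1)\ge\frac1{mF^2}\ge\frac1{F_m}\ge(m+3)\,3^{-2^m}. \tag{2}$$

By Azuma's inequality, $\max_{t\le T+1}\|M(t)\|\le T^{3/4}$ holds with probability tending to one under (F). Under (A), it holds almost surely for all large $T$. Along any sequence of such realizations with $T\to\infty$, Lemma 2 applies with $t_\nu=0$, $\lambda_\nu=T$ and $B=1$. Every limit path starts at $0$, so by (2) every limit point of $s(T)/T$ is at least $(m+3)3^{-2^m}$. Lemma 1 completes the proof. ∎

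## IV. Rewards with a Doubly Exponentially Small Capture Rate

The squaring in Lemma 3 might appear to be an artifact of the proof. The next theorem shows that a doubly exponential loss is unavoidable.

**Theorem 2:** For every sufficiently large $m$, there are positive rewards $h_1,\dots,h_m$ with both of the following properties.

1. Under (F), for a nonempty open set of initial weights, $\Pr\big(N(T)/T\le2^{-2^{m/4}}\big)\to1$.
2. Under (A), $\limsup_TN(T)/T\le2^{-2^{m/4}}$ with positive probability.

### A. Moves and traps

A state *rests at* $i$ if $i$ is the unique minimizer of $S$ and a maximizer of $G$.

**Lemma 4:** Suppose a state rests at $i$, and $k$ has the strictly smallest count among the other locations. Then every sufficiently long leader path from this state reaches a state resting at $k$. The only coordinates that change are
$$G_i^+=G_k^+=g^+:=g+\frac{S_k-S_i}{c_i},\qquad S_i^+=S_k+c_k(g^+-G_k). \tag{3}$$

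*Proof:* While $S_i<S_k$, the only score that grows is $G_i$. Hence $i$ is the unique maximizer at positive times, and the only count that grows is $S_i$. This *stay* at $i$ lasts $S_k-S_i$ and raises $G_i$ to $g^+$.

Afterwards, as long as $i$ remains the unique maximizer, only $S_i$ grows among the counts. So $k$ is the unique minimizer, and only $G_k$ grows among the scores. It reaches $g^+$ after time $c_k(g^+-G_k)$. ∎

We call this a *move* from $i$ to $k$. If $k$ has large inertia and a low score, the pursuer keeps searching $i$ long after the evader has left. The evader then avoids $i$ until $s$ reaches roughly $c_kg$.

A *trap of level* $\kappa$ is a nonempty open cone $\mathcal U\subset\mathbb R^{2m}$, on which $g>0$, with two properties:

- The closure $K$ of $\mathcal U\cap\{g=1\}$ is compact.
- There is $B$ such that every leader path on $[0,B]$ starting in $K$ has a time $x\le B-1$ with $z(x)\in\mathcal U$, $g(x)>2$, and $s<\kappa\sum_kS_k$ throughout $[0,x]$.

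**Lemma 5:** Suppose a trap of level $\kappa$ exists, and let $\kappa'>\kappa$. Under (F), $\Pr(N(T)/T\le\kappa')\to1$ for a nonempty open set of initial weights. Under (A), $\limsup_TN(T)/T\le\kappa$ with positive probability.

### B. The construction

Play will be divided into blocks, each of which multiplies $g$ and $s$ by about $Q$. Very valuable locations, called runners, produce this growth, since each visit to one doubles $g$. Locations of large inertia, called relays, act as a binary counter. Entering relay $i$ keeps the preceding location out of play for about $2^{i+1}$ blocks. With $d$ relays, some count will always exceed $s$ by a factor $Q^{\Omega(2^d)}$.

Take integers $j,d\ge1$ and $d'\in\{d,d+1\}$. Put
$$Q=2^j,\qquad D=2^{d'},\qquad D_i=\min(2^{i+1},D),\qquad \delta=\frac1{10DQ}.$$
We assume
$$Q\ge A_0\,jD \tag{4}$$
for a sufficiently large absolute constant $A_0$. In particular, $d<j$.

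Table I lists the $m=2j+d+d'+3$ locations. The rewards are $h_k=1/c_k$. The *phase* $\varphi_k$ is used only in the analysis.

**TABLE I. Locations of the construction**

| Type | Indices | Inertia $c_k$ | Phase $\varphi_k$ |
|---|---|---|---|
| shield $Y_i$ | $0\le i\le d'$ | $Q-3/2$ | $1-(\min(i,d)+1)/Q$ |
| relay $X_i$ | $1\le i\le d$ | $(1-(i+1)/Q)\,Q^{D_i}$ | $1-i/Q$ |
| host $H_b$ | $b\in\{0,1\}$ | $Q^2$ | $1-1/(2Q)$ |
| runner $W_{b,i}$ | $b\in\{0,1\}$, $0\le i<j$ | $Q^{-2}$ | $2^i$ |

For $n\in\mathbb Z$, let $b=n\bmod2$. Let $y$ be the largest integer in $[0,d']$ such that $2^y$ divides $n$, and let $\ell=\min(y,d)$. *Block* $n$ is the itinerary
$$Y_y,\ X_\ell,\dots,X_1,\ H_b,\ W_{b,0},H_b,\ W_{b,1},H_b,\ \dots,\ W_{b,j-1},H_b .$$
It contains no relays if $\ell=0$. The blocks repeat with period $D$, and no location belongs to two consecutive blocks.

Write $X_0=H_b$ within block $n$. The parameters have the following property.

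**(P)** For $0\le i\le\ell$, the location preceding the first visit to $X_i$ has phase $1-(i+1)/Q$, and it next appears in block $n+D_i$.

Indeed, for $i<\ell$ this location is $X_{i+1}$, which appears exactly when $2^{i+1}$ divides the block index. For $i=\ell$ it is $Y_y$, which appears once every $\min(2^{y+1},D)=D_\ell$ blocks.

Let $\omega_n(k)\in\{0,\dots,D-1\}$ be the least $\omega\ge0$ such that $k$ appears in block $n+\omega$. Define $\mathcal U_n$ as the set of states in which $H_{1-b}$ is the unique maximizer of $G$, $g>0$, and:

- **(a)** $2/3<S_{H_{1-b}}/g<4/5$.
- **(b)** For $k\ne H_{1-b}$, we have $S_k>0$ and
$$\left|\ln\frac{S_k}{\varphi_kQ^{\omega_n(k)}g}\right|<(D-\omega_n(k))\,\delta .$$
- **(c)** $|G_{H_b}/g-1/Q|<Q^{-2}$.
- **(d)** For a non-host $k$, we have $|G_k|<3\varphi_kg/Q$ if $k$ appears in block $n-1$, and $|G_k|<4\varphi_kg/Q^2$ otherwise.

Each $\mathcal U_n$ is a nonempty open cone whose section at $g=1$ is bounded. The tolerance in (b) widens as a location's turn approaches. This absorbs the error that accumulates while it waits.

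### C. Analysis of one block

**Lemma 6:** Every sufficiently long leader path that starts in the closure of $\mathcal U_n$ with $g=1$ reaches a state of $\mathcal U_{n+1}$ with $s=3Q/4$ and $Q/2<g<2Q$.

*Proof:* All implied constants are absolute. Write $u\approx v$ for $u=v(1+O(jQ^{-2}))$. By (4), each such relation below implies $|\ln(u/v)|<\delta$, provided $A_0$ is large enough.

*Step 0: order of the visits.* All phases are at least $0.95$. By (b), $S_k\ge0.9\,Q^{\omega_n(k)}$ for $k\ne H_{1-b}$. So the state rests at $H_{1-b}$, and every other location outside block $n$ has count at least $0.9Q$.

A location in block $n$ has $|\ln(S_k/\varphi_k)|\le1/(10Q)$. In order of first appearance, the logarithms of the phases increase by at least $1/(2Q)$ each time. The counts are therefore strictly increasing in this order.

We will see that each location receives a count of at least $0.9Q$ when it is left, except for $H_b$, whose returns are checked in Step 2. Lemma 4 then forces the itinerary of block $n$.

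No location of block $n$ appears in block $n-1$. Hence (d) gives, for every non-host $k$ in block $n$,
$$|G_k|\le4\varphi_kQ^{-2}. \tag{5}$$

*Step 1: the shield and the relays.* The stays at $H_{1-b}$ and at the relays have total length at most $1$, and these locations have inertia at least $Q^2/2$. The stay at the shield has length $O(1/Q)$, and its inertia is at least $Q/2$. Thus $g=1+O(Q^{-2})$ until the state first rests at $H_b$.

By (3) and (5), the move into the shield gives $H_{1-b}$ the count
$$1+O(j/Q)+(Q-\tfrac32)\big(1+O(Q^{-2})\big)\approx\Big(1-\frac1{2Q}\Big)Q. \tag{6}$$
For $i\ge1$, the move into $X_i$ gives its predecessor the count
$$O(1)+c_{X_i}\big(1+O(Q^{-2})\big)\approx\Big(1-\frac{i+1}Q\Big)Q^{D_i}. \tag{7}$$
By (c), the move into $H_b$ gives its predecessor the count
$$O(1)+Q^2\Big(1-\frac1Q+O(Q^{-2})\Big)\approx\Big(1-\frac1Q\Big)Q^{D_0}. \tag{8}$$
Every location left in this step ends with score $1+O(Q^{-2})$.

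*Step 2: the runners.* We proceed by induction on $i=0,\dots,j-1$. Suppose the state rests at $H_b$, the next smallest count belongs to $W=W_{b,i}$, and the leading score $g_i$ satisfies
$$|2^{-i}g_i-g_0|\le4iQ^{-2}. \tag{9}$$
For $i=0$ this follows from Step 1, with $g_0=1+O(Q^{-2})$.

The stay at $H_b$ lasts less than $2^{i+1}$, so it raises $g$ by some $a_i\le2^{i+1}Q^{-2}$. Put $p_i=g_i+a_i-G_W$. By (5) and (9), $p_i\approx2^i$. The move into $W$ gives $H_b$ the count
$$S_W+Q^{-2}p_i\le1.2\cdot2^i .$$
Every location other than $W$ and $H_b$ has count at least $1.8\cdot2^i$, so the next move returns to $H_b$.

The stay at $W$ lasts $Q^{-2}p_i$ and raises $g$ by exactly $p_i$. The return therefore gives $W$ the count
$$S_W+Q^{-2}p_i+Q^2p_i\approx2^iQ^2. \tag{10}$$
It leaves $W$ with score $g_{i+1}=g_i+a_i+p_i$. By (5), $|g_{i+1}-2g_i|\le8\cdot2^iQ^{-2}$, which proves (9) for $i+1$.

After the last return, the state rests at $H_b$ with $s\le0.6Q$, and all other counts are at least $0.9Q$. Continue the stay until $s=3Q/4$. Then $H_b$ is the unique maximizer of $G$, with score $g'=g_j+O(1/Q)\approx Q$.

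*Step 3: the final state lies in $\mathcal U_{n+1}$.* Condition (a) holds because $s/g'\approx3/4$.

For (b), first take a location $k\ne H_b$ whose count changed. By (P), (6)–(8) and (10),
$$S_k\approx\varphi_kQ^{\omega_{n+1}(k)}g' .$$
Its logarithmic error is less than $\delta$, which suffices. For any other $k\neq H_b$, we have $\omega_{n+1}(k)=\omega_n(k)-1$. Its error grows by at most $|\ln(g'/Q)|<\delta$, while its tolerance grows by $\delta$.

Condition (c) holds because $G_{H_{1-b}}/g'=1/Q+O(jQ^{-3})$.

For (d), a non-host in block $n$ now has $G_k\approx1$ if it is a shield or relay, and $G_k\approx2\varphi_k$ if it is a runner. In both cases $|G_k|<3\varphi_kg'/Q$. A non-host outside block $n$ keeps its score, so $|G_k|\le3\varphi_k/Q<4\varphi_kg'/Q^2$. ∎

*Proof of Theorem 2:* Let $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_D$. The time taken in Lemma 6 equals the increase of $\sum_kS_k$. By (a) and (b), it is bounded by a constant depending only on the parameters.

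The shields $Y_{d'}$ and $Y_{d'-1}$ appear in the blocks congruent to $0$ and $D/2$ modulo $D$, respectively. So for each $n$, one of them has $\omega_n(k)\ge D/2$. Throughout the path in Lemma 6 we therefore have
$$\sum_kS_k\ge0.9\,Q^{D/2},\qquad s\le3Q/4 .$$
Hence $\mathcal U$ is a trap of level $\kappa=Q^{1-D/2}$.

Given a large $m$, take $d=\lfloor m/4-\frac34\log_2m\rfloor$. Choose $d'\in\{d,d+1\}$ so that $j=(m-d-d'-3)/2$ is an integer. Then $m/4\le j\le m$ and $j-d'\ge\frac32\log_2m-3$. Thus $Q/(jD)\ge\sqrt m/8$, and (4) holds. Finally, for large $m$,
$$\log_2\frac1\kappa=j\Big(\frac D2-1\Big)\ge\frac{m^{1/4}}{32}\,2^{m/4}>2^{m/4}.$$
Apply Lemma 5 with $\kappa'=2^{-2^{m/4}}$. ∎

## V. Other Kinds of Players

Three elementary comparisons show which parts of this behavior are specific to Hedge.

### A. Players without internal regret

Let $p_{ik}$ be the probability, in a correlated equilibrium, that the pursuer is at $i$ and the evader is at $k$. The two players' incentive constraints give
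$$h_ip_{ii}\ge h_kp_{ik}\ge h_kp_{kk}\qquad\text{for all }i,k .$$
Exchanging $i$ and $k$ forces equality throughout. Hence $p_{ik}=c_k/(m\,c(\mathcal C))$, and the capture probability is $1/m$.

If both players have vanishing internal regret, their empirical play approaches the set of correlated equilibria [13]. For such players, the rate $1/m$ of [1] therefore extends to all positive rewards.

### B. An informed evader

Let $k^*$ be a most valuable location, and put $\beta=c_{k^*}/c(\mathcal C)$. Against any evader, the regret bound of an anytime Hedge pursuer gives, almost surely,
$$h_{k^*}N(T)\ge g(T)-o(T)\ge T/c(\mathcal C)-o(T).$$
So the long-run capture rate is at least $\beta$. Since $\beta\ge\min_kh_k/(m\max_kh_k)$, a doubly exponential spread of rewards is necessary in Theorem 2.

An informed evader can approach $\beta$ by the usual commitment strategy [14]. At each step it hides at $k^*$ with probability $\varepsilon$, and otherwise samples $k$ with probability $c_k/c(\mathcal C)$. Then $G_{k^*}$ leads by a linear margin, so the pursuer searches $k^*$ in all but $o(T)$ steps. The capture rate is at most $\beta+\varepsilon$.

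For $h=(1,R,R)$ with $R\ge1$, we have $\beta=1/(R+2)$. By Theorem 1, a Hedge evader is caught at rate at least $3^{-8}$ for every $R$. Knowledge of the opponent, which has no long-run value under unit rewards [1], is thus worth an unbounded factor as $R$ grows.

### C. Arbitrary no-regret players

Keep $h=(1,R,R)$, with $R$ a positive integer. Consider a periodic schedule of pairs $(\xi,\pi)$. Each period contains $(2,2)$, $(3,3)$, $(1,2)$ and $(1,3)$ once each, and $(2,1)$ and $(3,1)$ exactly $R$ times each.

In one period the pursuer earns $2R$, as would every fixed search. The evader is caught twice, and every location is searched at least twice. Both regrets therefore stay bounded.

Let each player follow this schedule, switching to anytime Hedge if the other deviates. Both algorithms are no-regret, and together they have capture rate $1/(R+2)$. Hence Theorem 1 has no analogue for general no-regret learners, even when $m=3$.

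## VI. Concluding Remark

When the pursuer has its own rewards, the guarantee $1/m$ for two Hedge learners becomes $2^{-2^{\Theta(m)}}$, in the worst case over rewards and initial weights. Two questions remain open. First, our bounds place the coefficient of $m$ in the upper exponent only between $1/4$ and $1$. Second, from equal initial weights we prove only a positive probability of the small capture rate, and this probability may be tiny. We do not know whether some rewards make it close to one.

## Appendix A: Proofs

*Proof of Lemma 1:* Let
$$\Psi_\eta(S)=-\frac1\eta\ln\sum_ke^{-\eta S_k}=\min_p\Big\{\langle p,S\rangle-\frac{\operatorname{Ent}(p)}\eta\Big\},$$
where $p$ ranges over distributions on $\mathcal C$ and $\operatorname{Ent}$ denotes entropy. Then $|\Psi_\eta-s|\le(\ln m)/\eta$ and $|\Psi_\eta-\Psi_{\eta'}|\le|1/\eta-1/\eta'|\ln m$. Moreover,
$$\Psi_{\eta_t}(S(t))-\Psi_{\eta_t}(S(t-1))=-\frac1{\eta_t}\ln\big(1-(1-e^{-\eta_t})\tau_{\xi(t)}(t)\big)=\tau_{\xi(t)}(t)+O(\eta_t).$$
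Sum over $t$, using that $\eta_t$ is nonincreasing and $s(0)=O(\sqrt T)$. This gives
$$\sum_{t\le T}\tau_{\xi(t)}(t)=s(T)+O(\sqrt T).$$
The difference between $N(T)$ and the left side is a martingale with bounded increments. Azuma's inequality, together with the Borel–Cantelli lemma under (A), finishes the proof. ∎

*Proof of Lemma 2:* The rescaled paths are nondecreasing, uniformly Lipschitz, and satisfy (L1). By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a path with the same properties.

Suppose the limit has $G_k<g$ on a compact interval. Then for some $\gamma>0$ and all large $\nu$, the unscaled gap is at least $\gamma\lambda_\nu$ at the corresponding steps. There $\alpha_k(t)\le e^{-\gamma\lambda_\nu\eta_t}\to0$ uniformly. By the hypothesis on $M$, the count $S_k$ grows by $o(\lambda_\nu)$ over these steps. This proves (L2). The same argument with $\tau_k$ proves (L3). ∎

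*Proof of Lemma 5:* We first claim that there is $\varepsilon\in(0,1)$ with the following property. Suppose a realization has $z(t)\in\mathcal U$ and $\lambda:=g(t)\ge1/\varepsilon$, and that
$$\lambda\eta_u\ge1/\varepsilon,\qquad\|M(u)-M(t)\|\le\varepsilon\lambda\qquad\text{for }t<u\le t+B\lambda+1. \tag{11}$$
Then there is an integer $t'\in(t,t+B\lambda]$ such that $z(t')\in\mathcal U$, $g(t')>2\lambda$, and $s<\kappa\sum_kS_k$ on $[t,t']$.

If not, take counterexamples with $\varepsilon\to0$. By Lemma 2, a subsequence of their rescalings converges uniformly to a leader path starting in $K$. This path satisfies the conclusions in the definition of a trap. Those conclusions are open conditions, so they hold for all late terms of the subsequence, which is a contradiction.

Now suppose $z(t_0)\in\mathcal U$ at a deterministic time $t_0$, with $\lambda_0=g(t_0)\ge1/\varepsilon$. Put $\theta=\varepsilon/(4B+4)$, and let $E$ be the event that
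$$\|M(u)-M(t_0)\|\le\theta(u-t_0+\lambda_0)\qquad\text{for all }u\ge t_0 .$$
Conditionally on the history up to $t_0$, Azuma's inequality gives
$$\Pr(E^c)\le4m\sum_{r\ge1}e^{-\theta^2(r+\lambda_0)/2},$$
which tends to $0$ as $\lambda_0\to\infty$.

Apply the claim repeatedly to obtain times $t_n$ and scales $\lambda_n>2\lambda_{n-1}$. Then $t_n-t_0\le B\lambda_n$, so the window in (11) ends by time $t_0+2B\lambda_n+1$. On $E$, the second condition of (11) therefore holds at every stage. If the first condition also holds at every stage, then
$$s(t)<\kappa\sum_kS_k(t)\qquad\text{for all }t\ge t_0. \tag{12}$$

*Version (F).* Choose initial weights such that $z^*=(\ln w,-\ln w')$ lies in $\mathcal U$ and $g(z^*)>1/\varepsilon$. These weights form a nonempty open set. Take $t_0=0$. Then $\lambda_0=g(z^*)/\eta(T)\to\infty$, and $\lambda_n\eta(T)>1/\varepsilon$ for all $n$. So (12) holds with probability tending to one. Since $\sum_kS_k(T)=T+O(\sqrt T)$, Lemma 1 gives the result.

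*Version (A).* Fix $z^*=(G^*,S^*)\in\mathcal U$. Choose constants $\gamma,\sigma$ such that all $G_k^*+\gamma$ and $S_k^*+\sigma$ are positive and
$$\sum_kc_k(G_k^*+\gamma)=\sum_k(S_k^*+\sigma).$$
This is possible by taking $\gamma$ large and solving for $\sigma$.

For large $L$, choose a history of length $t_0=O(L)$ in which each location $k$ is visited $Lc_k(G_k^*+\gamma)+O(1)$ times and searched $L(S_k^*+\sigma)+O(1)$ times. This history has positive probability, because Hedge gives positive probability to every action.

Subtracting $L\gamma$ from all scores and $L\sigma$ from all counts does not change play. After this shift, $z(t_0)=Lz^*+O(1)$, which lies in $\mathcal U$ for large $L$. The $n$th window ends at time $O(\lambda_n)$, so $\lambda_n\eta_u=\Omega(\sqrt{\lambda_n})$ throughout it, uniformly in $n$ and $L$.

For a large fixed $L$, (12) thus holds for the shifted counts with positive probability. The shift is constant, so $\limsup_Ts(T)/T\le\kappa$ on this event. Lemma 1 completes the proof. ∎
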